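\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newcommand{\E}{\mathbb{E}_{\theta}}

\begin{document}

\title{Asymptotics of Wide Convolutional Networks from Counting Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many properties of wide neural networks are governed by averages of the network
map and its derivatives. Andreassen and Dyer bounded the width dependence of
these averages for deep linear and one-hidden-layer networks with convolutions,
skip connections and global average pooling, using a different diagrammatic
argument for each case. We give one short proof of both. We expand the network in
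paths of channels, discard terms by a sign symmetry, and count those that remain
using the fact that a connected graph has at most one more vertex than it has
edges. No Gaussian integral is evaluated, and no Feynman diagram or surface
appears. The same count applies to deep convolutional networks with polynomial
activations and to symmetric non-Gaussian weights.
\end{abstract}

\section{Introduction}

Neural networks become easier to analyze as they become wider. Under gradient flow
on the mean squared error, the output $f(x)$ of a network with weights $\theta$
obeys
\begin{equation}\label{eq:flow}
\frac{df(x)}{dt}=-\sum_{(x',y')\in\mathcal{D}_{\textrm{train}}}
\Theta(x,x')\,\bigl(f(x')-y'\bigr)\,,\qquad
\Theta(x,x')=\sum_{\mu}\partial_{\mu}f(x)\,\partial_{\mu}f(x')\,,
\end{equation}
where $\partial_\mu=\partial/\partial\theta_\mu$. The neural tangent kernel (NTK)
$\Theta$ stops changing in time when the width $n$ tends to infinity \cite{NTK}.
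Corrections at finite $n$ involve higher derivatives of $f$, with their indices
summed in pairs \cite{DG,HY}.

Dyer and Gur-Ari \cite{DG} conjectured a rule for the size of the averages of all
such expressions. Andreassen and Dyer \cite{AD} carried the rule over to
convolutional neural networks (CNNs), and proved it for deep linear networks and
for networks with one smooth hidden layer. In the linear case they split the CNN
into fully connected pieces, apply Isserlis' theorem, turn each resulting Feynman
diagram into a double-line graph, and bound the Euler characteristic of the
associated surface. The non-linear case has a proof of its own, with a second
family of graphs.

Here we obtain the whole theorem by asking how many different channel indices a
non-zero term can contain. The answer comes from a single graph, whose vertices
are the channels themselves.

\paragraph{Primary contributions}
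\begin{itemize}
\item We give a short, self-contained proof of \cite[Theorem~1]{AD} that treats
its two cases together. The proof is in Section~\ref{sec:theory}.
\item We show that the argument also covers deep CNNs with polynomial activations,
and any symmetric weight distribution with finite moments
(Appendix~\ref{app:poly}).
\item We deduce that the NTK of each of these networks has variance
$\mathcal{O}(n^{-1})$ (Appendix~\ref{app:var}).
\end{itemize}

\section{Related work}

This work is closest to \cite{AD,DG,AG}. For fully connected networks, the deep
linear and one-hidden-layer cases were proved in \cite{DG}; see also the notes
\cite{Golikov}. Aitken and Gur-Ari \cite{AG} treated fully connected networks with
polynomial activations, using a tree expansion, Isserlis' theorem and an induction
that inserts one pair of weights at a time. Taylor coefficients of ReLU networks
were bounded in \cite{LGWY}. Tree and genus expansions were combined in \cite{CHS}
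to study the output, NTK and Jacobian of polynomial networks, including networks
with non-Gaussian weights.

Our ingredients are known individually. Counting distinct indices in a graph whose
edges are all covered twice is Wigner's argument for the semicircle law
\cite{Wigner}, \cite[Section~2.1]{AGZ}. It was applied to tree expansions of
message passing algorithms in \cite{BLM}. Hanin and Nica \cite{HN} computed low
moments of the NTK of ReLU networks by summing over paths, and they use both the
even covering of edges and the fact that paired derivatives force paths to meet.
The observation that odd clusters must share a component is from \cite{DG}. What
we add is that, once the weights are grouped by channel indices alone, Wigner's
count gives the bound for every correlation function and every layer type
of \cite{AD} at once.

\section{Theory}\label{sec:theory}

We consider the networks of \cite{AD}, with $d$ hidden layers of $n$ channels and
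independent standard Gaussian weights. The inputs, the depth, and the image and
kernel sizes are fixed as $n$ grows. Channel $i$ of layer $\ell$ carries a vector
$\alpha^{(\ell)}_i=\sigma(\tilde\alpha^{(\ell)}_i)$ with one entry per spatial
position, where $\sigma$ acts entrywise.

We sort the weights into blocks whose sizes do not depend on $n$. The block $u_i$
holds the input weights of channel $i$, and $v_i$ holds its readout weights. The
block $w_{ij}$ holds all weights from hidden channel $j$ to hidden channel $i$,
\emph{over all layers and spatial offsets}. The layers then read as follows.
\begin{itemize}
\item \textbf{First layer.} Whether it is convolutional or dense,
$\tilde\alpha^{(1)}_i=Xu_i$ for a matrix $X$ determined by the input $x$.

\item \textbf{Convolutional and dense layers.} These have the form
\begin{equation}\label{eq:layer}
\tilde\alpha^{(\ell+1)}_i=\frac{1}{\sqrt n}\sum_{j=1}^n
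B_\ell\bigl(w_{ij},\alpha^{(\ell)}_j\bigr)
\end{equation}
with $B_\ell$ bilinear. Up to constants independent of $n$, a convolution has
$B_\ell(w_{ij},\alpha)_{r,s}=\sum_{a,b}W^{(\ell)}_{a,b;ij}\alpha_{r+a,s+b}$, and a
dense layer has $B_\ell(w_{ij},\alpha)=\sum_{r,s}W^{(\ell)}_{r,s;ij}\alpha_{r,s}$.

\item \textbf{Skip connections.} An earlier hidden activation
$\alpha_i^{(\ell')}$, $\ell'\le\ell$, is added to the right side
of \eqref{eq:layer}.

\item \textbf{Global average pooling (GAP).} Here $\tilde\alpha^{(\ell+1)}_i$ is
the mean of the entries of $\alpha^{(\ell)}_i$.
\end{itemize}
The output is $f(x)=n^{-1/2}\sum_i B(v_i,\alpha^{(d)}_i)$, again with $B$ bilinear.
Up to a constant, $B(v_i,\alpha)$ is $\sum_{r,s}V_{r,s;i}\alpha_{r,s}$ for a
flatten readout and $V_i\sum_{r,s}\alpha_{r,s}$ for a GAP readout.

We recall the objects introduced in \cite{DG}.

\begin{definition}\label{def:corr}
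Let $m$ be even. Let $D_1,\dots,D_m$ be possibly empty products of the symbols
$\partial_{\mu_1},\dots,\partial_{\mu_K}$, with each symbol used exactly twice in
total. For functions $g_1,\dots,g_m$ of the weights, put
\begin{equation}\label{eq:Y}
Y(g_1,\dots,g_m)=\sum_{\mu_1,\dots,\mu_K}(D_1g_1)\cdots(D_mg_m)\,.
\end{equation}
The average $C=\E\bigl[Y(f(x_1),\dots,f(x_m))\bigr]$ is called a
\emph{correlation function}.
\end{definition}

\begin{definition}\label{def:clust}
Factors $q$ and $q'$ are \emph{contracted} if $D_q$ and $D_{q'}$ share a symbol.
The \emph{cluster graph} of $C$ has vertices $1,\dots,m$, with contracted factors
joined by an edge. Its connected components are called \emph{clusters}.
\end{definition}

\begin{conjecture}[\cite{DG,AD}]\label{conj:main}
A correlation function with $n_e$ clusters of even size and $n_o$ clusters of odd
size satisfies
\begin{equation}
C=\mathcal{O}(n^{s_C})\,,\qquad s_C=n_e+\frac{n_o}{2}-\frac m2\,.
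\end{equation}
\end{conjecture}

\begin{thm}[{\cite[Theorem~1]{AD}}]\label{thm:main}
The bound of Conjecture~\ref{conj:main} is true if $\sigma$ is linear and $d$ is
arbitrary, and also if $\sigma$ is smooth and $d=1$.
\end{thm}

Finiteness of the averages is tacit in \cite{AD}. We take $\sigma$ and its
derivatives to have finite moments at the first-layer pre-activations, which is
automatic if they grow at most exponentially. This is only a convenience:
Appendix~\ref{app:int} shows that it is enough for $C$ itself to exist.

To cover both cases, \emph{we allow a smooth activation in the first layer and
take all later activations to be linear}. The proof has two steps: we expand $f$
in paths, and then count the channels that the paths can visit.

A \emph{path} is a sequence of channels $p=(i_1,\dots,i_k)$ with $1\le k\le d$,
repetitions allowed. It \emph{starts} at $i_1$, has length $|p|=k$, and takes the
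$k-1$ \emph{steps} $(i_1,i_2),\dots,(i_{k-1},i_k)$.

\begin{lemma}\label{lemma:paths}
There are multilinear forms $F_1,\dots,F_d$, independent of $n$, such that
\begin{equation}\label{eq:paths}
f(x)=\sum_p n^{-|p|/2}f_p(x)\,,\qquad
f_{(i_1,\dots,i_k)}(x)=
F_k\bigl(v_{i_1},w_{i_1i_2},\dots,w_{i_{k-1}i_k},\sigma(Xu_{i_k})\bigr)\,.
\end{equation}
\end{lemma}

For a tuple of paths $P=(p_1,\dots,p_m)$, write $|P|=\sum_q|p_q|$ and
$Y_P=Y(f_{p_1}(x_1),\dots,f_{p_m}(x_m))$. Since $Y$ is linear in each argument,
Lemma~\ref{lemma:paths} gives
\begin{equation}\label{eq:sum}
C=\sum_P n^{-|P|/2}\,\E[Y_P]\,.
\end{equation}

\begin{lemma}\label{lemma:count}
If $\E[Y_P]\neq0$, then the paths of $P$ visit at most $|P|/2+s_C$ distinct
channels.
\end{lemma}

The theorem follows at once from these two statements.

\begin{proof}[Proof (Theorem~\ref{thm:main})]
Group together the tuples $P$ that differ by a renaming of the channels. As
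$|P|\le md$, the number of groups is bounded independently of $n$. The term $Y_P$
involves only the weights along $P$, and the weights are i.i.d., so $\E[Y_P]$ is
constant on each group and does not depend on $n$. A group whose tuples visit $N$
channels has at most $n^N$ members, and so contributes $\mathcal{O}(n^{N-|P|/2})$
to \eqref{eq:sum}. By Lemma~\ref{lemma:count}, either this contribution is zero or
$N-|P|/2\le s_C$.
\end{proof}

We now prove the lemmas.

\begin{proof}[Proof (Lemma~\ref{lemma:paths})]
We claim that, for multilinear maps $F_{\ell,k}$ independent of $n$,
\begin{equation}
\alpha^{(\ell)}_{i_1}=\sum_{k=1}^{\ell}n^{-(k-1)/2}\sum_{i_2,\dots,i_k}
F_{\ell,k}\bigl(w_{i_1i_2},\dots,w_{i_{k-1}i_k},\sigma(Xu_{i_k})\bigr)\,.
\end{equation}
For $\ell=1$, take $F_{1,1}$ to be the identity. Skip connections, GAP and linear
activations take linear combinations within one channel, so they preserve this
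form. So does \eqref{eq:layer}, which adds one channel at the front of the path,
one $w$ argument and one factor of $n^{-1/2}$. The claim follows by induction. The
readout supplies the argument $v_{i_1}$, the sum over $i_1$ and the last factor of
$n^{-1/2}$.
\end{proof}

\begin{proof}[Proof (Lemma~\ref{lemma:count})]
Let $H$ be the union of the paths. Its vertices are the $N$ channels visited, and
its edges are the $e$ distinct ordered pairs $(i,j)$ that occur as steps, loops
included. Let $c$ be the number of connected components of $H$, ignoring
orientation. Each path lies in one component.

\emph{Signs.} Fix one block $w_{ij}$ or $v_i$, and let $R$ negate it, so that
$(R\theta)_\mu=\epsilon_\mu\theta_\mu$ with $\epsilon_\mu=\pm1$. If the block fills
$t_p$ of the arguments of $f_p$ in \eqref{eq:paths}, then
$f_p\circ R=(-1)^{t_p}f_p$. Differentiating gives
\begin{equation}
(\partial_{\nu_1}\cdots\partial_{\nu_h}f_p)\circ R
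=(-1)^{t_p}\,\epsilon_{\nu_1}\cdots\epsilon_{\nu_h}\,
\partial_{\nu_1}\cdots\partial_{\nu_h}f_p\,.
\end{equation}
Every index in \eqref{eq:Y} occurs twice, so the $\epsilon$'s cancel and
$Y_P\circ R=(-1)^{t_{p_1}+\dots+t_{p_m}}Y_P$. But $R\theta$ has the same
distribution as $\theta$, and $\E[Y_P]\ne0$. Hence the paths together use every
block $w_{ij}$ and every block $v_i$ an even number of times.

\emph{Edges.} In particular, each edge of $H$ is used at least twice. The paths
take $|P|-m$ steps in all, so $e\le(|P|-m)/2$.

\emph{Components.} Likewise, an even number of the $m$ paths start at each channel,
so each component contains a positive even number of them. If $q$ and $q'$ are
contracted, then $p_q$ and $p_{q'}$ share a channel. Otherwise $f_{p_q}$ and
$f_{p_{q'}}$ would depend on disjoint sets of weights, their common derivative
would annihilate one of them, and $Y_P$ would vanish. Thus no cluster is split
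between components. Each component must then contain an even cluster or two odd
clusters, so $c\le n_e+n_o/2$.

A spanning forest of $H$ has $N-c$ edges. Therefore
\[
N\;\le\;e+c\;\le\;\frac{|P|-m}{2}+n_e+\frac{n_o}{2}\;=\;\frac{|P|}{2}+s_C\,.
\qedhere
\]
\end{proof}

\subsection{Evolution}

To illustrate the count, consider the mean of $d\Theta/dt$ at initialization. The
terms containing a label $y'$ are odd in the readout weights and average to zero.
The others have the form
\begin{equation}
C=\sum_{\mu,\nu}\E\bigl[\partial_\mu\partial_\nu f(x_1)\,\partial_\mu f(x_2)\,
\partial_\nu f(x_3)\,f(x_4)\bigr]\,.
\end{equation}
The derivatives tie the first three paths together, and the fourth must start where
one of them starts. So $H$ is connected. It has at most $(|P|-4)/2$ edges, and
hence at most $|P|/2-1$ vertices. The sum over channels falls at least one power of
$n$ short of the normalization, and $C=\mathcal{O}(n^{-1})$.

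\section{Discussion}

We have proved the theorem of \cite{AD} from a sign symmetry and the inequality
$N\le e+c$. The exponent $s_C$ can be read directly from this count. Each path has
one step fewer than its length, which gives $-m/2$. Each component has one free
channel beyond those accounted for by its edges, which gives $n_e+n_o/2$.

Two choices keep the proof short. First, we never compute a derivative or an
average, and only ask whether it vanishes. There are then no Gaussian pairings to
enumerate, and a smooth first layer costs nothing. Second, the blocks $w_{ij}$
ignore both the layer and the spatial offset. Convolutions and pooling therefore
affect only the forms $F_k$, and skip connections only allow paths of different
lengths.

The method does need a finite expansion of the network map.
Appendix~\ref{app:poly} provides one for polynomial activations. We do not prove
Conjecture~\ref{conj:main} for deep networks with general activations or for max
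pooling.

\appendix

\section{Deep networks with polynomial activations}\label{app:poly}

A tree, like a path, is connected and has one more vertex than it has edges. This
gives the following extension. Its special case of fully connected polynomial
networks with Gaussian weights is the main theorem of \cite{AG}.

\begin{thm}\label{thm:poly}
Consider a network with the layers of Section~\ref{sec:theory}, whose weights are
i.i.d.\ from a fixed symmetric distribution with all moments finite. Suppose that
the first activation $\sigma$ is smooth and satisfies the moment condition of
Section~\ref{sec:theory}, and that all later activations are polynomials. Then
every correlation function satisfies $C=\mathcal{O}(n^{s_C})$.
\end{thm}

\begin{proof}
Let $T$ be a tree with $|T|$ vertices and root $o$, with edges directed away from
the root. A \emph{tree sum} is a vector $(A_i)_{i=1}^n$ of the form
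\begin{equation}
A_i=n^{-(|T|-1)/2}\sum_{(i_t)_{t\in T}:\;i_o=i}\ \prod_{s\to t}
\lambda_{st}(w_{i_si_t})\prod_{t\in T}g_t\bigl(\sigma(Xu_{i_t})\bigr)\,.
\end{equation}
The sum is over all labelings of $T$ by channels with the given root label. The
linear forms $\lambda_{st}$ and the polynomials $g_t$ depend on neither $n$
nor the labels.

Constants and entries of $\alpha^{(1)}_i$ are tree sums with one vertex. The
product $A_iA'_i$ of two tree sums is a tree sum, obtained by gluing the roots. For
a linear form $\lambda$, so is $n^{-1/2}\sum_j\lambda(w_{ij})A_j$, obtained by
attaching a new root. Every layer is built from these two operations and linear
combinations. Each entry of $\alpha^{(d)}_i$ is therefore a sum of a fixed finite
list of tree sums.

The readout now gives $f(x)=\sum_pn^{-|p|/2}f_p(x)$, where $p$ runs over the
labelings of the trees in a fixed finite list and $|p|=|T|$. Say that $p$ starts at
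$i_o$ and has the $|p|-1$ steps $(i_s,i_t)$. These steps connect all channels of
$p$. The function $f_p$ is a product of one linear form in $v_{i_o}$, one linear
form in $w_{i_si_t}$ for each step, and a function of the $u_{i_t}$. The proofs of
Lemma~\ref{lemma:count} and Theorem~\ref{thm:main} use nothing else about paths.
About the weights, they use only that these are i.i.d.\ and symmetric and that each
$Y_P$ is integrable. Both proofs therefore apply unchanged, with the size of the
largest tree in place of $d$.
\end{proof}

\section{Variance of the NTK}\label{app:var}

We show that $\mathrm{Var}_\theta[\Theta(x,x')]=\mathcal{O}(n^{-1})$ for the
networks of Theorem~\ref{thm:poly}. These include the two cases considered in
\cite{AD}. Expanding as in \eqref{eq:sum},
\begin{equation}
\mathrm{Var}_\theta[\Theta(x,x')]
=\sum_{P,Q}n^{-(|P|+|Q|)/2}\,\mathrm{Cov}_\theta(Y_P,Y_Q)\,,
\end{equation}
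where $P$ and $Q$ are pairs of paths or of labeled trees. Consider a non-zero term.
The two members of $P$ are contracted, so they share a channel, and the same holds
for $Q$. Also $P$ and $Q$ share a channel, since otherwise $Y_P$ and $Y_Q$ would be
independent. Thus the union of all four has $c=1$. Negating a block $w_{ij}$ that
is used an odd number of times in total would reverse the sign of the covariance,
so $e\le(|P|+|Q|-4)/2$. Hence $N\le(|P|+|Q|)/2-1$. Grouping the terms as in the
proof of Theorem~\ref{thm:main} gives the bound.

\section{Integrability for one-hidden-layer networks}\label{app:int}

The moment condition of Section~\ref{sec:theory} always holds for linear networks.
Here we remove it for $d=1$. We assume only that $\sigma$ is smooth and that $C$
exists at all large widths, meaning that $Y(f(x_1),\dots,f(x_m))$ is integrable for
$n\ge n_0$.

Paths are now single channels. Draw weights $u_i,v_i$ for every $i\geq1$, and for a
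finite set $S$ of channels put $Y^S=\sum_{P\in S^m}Y_P$. By assumption $Y^S$ is
integrable when $|S|\ge n_0$. For any other $S$, take disjoint sets
$S_0,\dots,S_m$ of size $n_0$ outside $S$. Each $P$ misses at least one of these
$m+1$ sets, so its contributions cancel in pairs in the sum
\begin{equation}
\sum_{J\subseteq\{0,\dots,m\}}(-1)^{|J|}\,Y^{S\cup\bigcup_{j\in J}S_j}=0\,.
\end{equation}
All terms with $J\ne\emptyset$ are integrable, and hence so is $Y^S$.

Let $Z^S$ be the sum of the $Y_P$ for which the set of visited channels is exactly
$S$. Since $Y^S=\sum_{S'\subseteq S}Z^{S'}$, induction on $|S|$ shows that $Z^S$ is
integrable. If $|S|>n_e+n_o/2$, the proof of Lemma~\ref{lemma:count} shows that each
$Y_P$ in $Z^S$ is identically zero or odd in some $v_i$. The average of $Z^S$ over
the $2^{|S|}$ sign changes of the $v_i$ is then identically zero, so $\E[Z^S]=0$.
We conclude that
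\begin{equation}
C=n^{-m/2}\sum_{N=1}^{n_e+n_o/2}\binom{n}{N}\,
\E\bigl[Z^{\{1,\dots,N\}}\bigr]=\mathcal{O}(n^{s_C})\,.
\end{equation}

\end{document}
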